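\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\bt}{\mathbf{t}}

\title{Exactly Sybil-Proof Information Propagation with Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sponsor with a fixed budget wants the agents of a social network to work on a task and to invite their neighbors. The mechanism PRDM of Zheng, Ge, Li and Zhao rewards both activities, and under a majority assumption it limits the gain from a Sybil attack to a factor $1/(1-\beta)$, where $\beta$ is its referral share. We work in their model, in which fake identities share their creator's capacity, and propose the Dominator Reward Distribution Mechanism (DRDM). DRDM is exactly Sybil-proof on every directed network, with no majority assumption. For one choice of parameters it is asymptotically budget balanced, and reporting truthfully under one identity is the unique best response of every participant. For another choice it is exactly budget balanced, and if the sponsor has at least two neighbors, every deviation that lowers the total contribution is strictly unprofitable. Exact budget balance cannot be combined with the uniqueness property. Among asymptotically budget balanced mechanisms that pay every participant a positive reward, we also determine which referral commissions are compatible with Sybil-proofness, and we show that none of these mechanisms resists collusion by pairs.
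\end{abstract}

\section{Introduction}

Crowdsourcing, viral marketing and distributed search all depend on reaching people whom the organizer does not know. Social networks offer a way to reach them, because each participant can pass the task on to her friends. Paying for referrals makes this effective, as the winning entry of the DARPA Network Challenge showed~\cite{pickard}.

One obstacle is the budget. When the total reward is capped, every newcomer competes with the person who invited her. The inviter must be compensated for this competition, and the compensation has to come out of the same budget~\cite{shi}.

A second obstacle is the Sybil attack. If referrals are paid, an agent may register several accounts and refer herself. Zheng, Ge, Li and Zhao~\cite{zheng} studied the two obstacles together on general networks, in a model where each agent has a limited capacity for work. Their Propagation Reward Distribution Mechanism (PRDM) has a parameter $\beta\in[0,1/2]$, the part of an agent's weight that goes to her inviters. Their main theorem states that for $\beta>0$ a Sybil attack multiplies the attacker's reward by at most $1/(1-\beta)$. It needs a \emph{majority assumption}, which requires the attacker's capacity to be small relative to the other contributions at her depth and above. The factor is tight for PRDM (Example~\ref{ex:prdm}). It equals $1$ only when $\beta=0$, and then invitations earn nothing.

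We propose the Dominator Reward Distribution Mechanism (DRDM), which removes both the factor and the assumption while still rewarding invitations. Our contributions are the following.
\begin{itemize}
\item DRDM is individually rational, incentive compatible and exactly Sybil-proof on all directed networks. This covers serial attacks, parallel attacks and every mixture of them (Theorem~\ref{th:sp}).
\item With a positive virtual capacity for the sponsor and a positive bonus rate, DRDM is asymptotically budget balanced and pays out at least as much in total as PRDM. Withholding any invitation, withholding any work, or introducing any fake participant then \emph{strictly} lowers a participant's reward.
\item With virtual capacity zero, DRDM is exactly budget balanced. If the sponsor has at least two children, every participant has a positive reward, and every deviation that lowers the total contribution is strictly unprofitable. Under individual rationality, Sybil-proofness and exact budget balance, strictness cannot extend to all invitations (Proposition~\ref{pr:bb}).
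\item Consider asymptotically budget balanced mechanisms that give every participant a positive reward. A Sybil-proof one can guarantee a commission $\rho(c)$ to inviters who contribute $c$ if and only if $\rho(c)/c$ is bounded on every interval $(0,x]$, and DRDM attains all these commissions (Theorem~\ref{th:comm}). No mechanism in this class resists collusion by pairs (Proposition~\ref{pr:coll}).
\end{itemize}

\textbf{Related work.} Shi et al.~\cite{shi} gave a budget balanced mechanism with strict invitation incentives on acyclic networks in which the sponsor has at least two children, and left Sybil attacks open. Douceur and Moscibroda~\cite{lottery} designed the Pachira lottery tree, which has a fixed budget and resists Sybil attacks on trees. Zhao et al.~\cite{genlottery} made it budget balanced. Their solicitation incentive only says that an agent prefers a newcomer to join below her rather than elsewhere. She may still prefer that the newcomer not join, so these mechanisms are not incentive compatible in the present sense. Emek et al.~\cite{emek} and Lv and Moscibroda~\cite{lv} obtained Sybil-proof rewards on trees when the total payment may grow with the total contribution. The latter also use rewards determined by an agent's own contribution and that of her subtree. Zhang and Tang~\cite{zhangtang} studied the conflict between Sybil attacks and collusion in query networks.

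Dominators, also called critical nodes, are a standard tool in diffusion auctions~\cite{li}, including Sybil-proof ones~\cite{chen}. The construction closest to ours is the proportional reward sharing rule of Gu et al.~\cite{gu}. On the dominator tree, it pays each agent a base amount that does not depend on her descendants, plus a constant fraction of the surplus they bring. It has no contributions and does not address Sybil attacks. We borrow this base-plus-commission form from~\cite{gu}, and the virtual capacity and the ratio $K/(K+c)$ below from~\cite{zheng}. Our new ingredient is a commission that depends on the inviter's contribution and on everything reachable without her, in such a way that no arrangement of her identities collects more than she does alone.

Section~\ref{sec:model} gives the model. Section~\ref{sec:mech} defines DRDM and runs it on an example. Section~\ref{sec:prop} proves its properties. Section~\ref{sec:disc} studies how far they can be strengthened, and Section~\ref{sec:conc} concludes.

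\section{The Model}\label{sec:model}

We use the model of~\cite{zheng}. There is a sponsor $s$ with a budget $B>0$ and a finite set $N$ of agents. The sponsor invites a nonempty set $n_s\subseteq N$, her children. Agent $i$ has a private type $t_i=(n_i,c_i)$, where $n_i\subseteq N\setminus\{i\}$ is the set of children she can invite and $c_i>0$ is her capacity. Her report $t_i'=(n_i',c_i')$ consists of the children $n_i'\subseteq n_i$ that she invites and the contribution $c_i'\in(0,c_i]$ that she makes. We write $\bt'=(t_i',\bt'_{-i})$ for a report profile and $C'(S)=\sum_{j\in S}c_j'$ for the contribution of a set $S$. An \emph{inviter} of $i$ is any vertex that invites $i$, possibly $s$.

\begin{definition}
An agent is \textbf{active} if a directed path of invitations leads from $s$ to her. The \textbf{active network} consists of $s$, the active agents, their contributions and the invitations among them. The total contribution of the active agents is denoted by $T$.
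\end{definition}

An agent's own report does not affect whether she is active. The sponsor sees only the active network. Names come from an infinite pool, so she cannot recognize a fake identity by its name.

\begin{definition}
A \textbf{reward distribution mechanism} assigns to each active network a reward $r_i$ for every active agent, with $\sum_i r_i\le B$. Inactive agents receive $0$. The mechanism is \textbf{individually rational} (IR) if all rewards are nonnegative, and \textbf{positive} if every active agent always has a positive reward.
\end{definition}

\begin{definition}
A mechanism is \textbf{incentive compatible} (IC) if $r_i(t_i,\bt'_{-i})\ge r_i(t_i',\bt'_{-i})$ for all $i$, $t_i$, $t_i'$ and $\bt'_{-i}$. It is \textbf{strongly IC} if, in addition, the inequality is strict whenever $i$ is active and $t_i'\ne t_i$.
\end{definition}

\begin{definition}
A mechanism is \textbf{budget balanced} (BB) if $\sum_i r_i=B$ always holds. It is \textbf{asymptotically budget balanced} (ABB) if on every fixed graph $\sum_i r_i\to B$ as $T\to\infty$.
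\end{definition}

The next definition combines the two kinds of attack in~\cite{zheng}.

\begin{definition}\label{def:attack}
A \textbf{Sybil attack} $a_i$ of agent $i$ consists of
\begin{itemize}
\item a finite set $\nu_i$ of identities, made up of $i$ and fake identities with new names;
\item a report $(n_v',c_v')$ for each $v\in\nu_i$, with $n_v'\subseteq(n_i\cup\nu_i)\setminus\{v\}$, $c_v'>0$ and $\sum_{v\in\nu_i}c_v'\le c_i$;
\item for each fake identity $v$, a possibly empty set of inviters of $i$ who also invite $v$.
\end{itemize}
The reports of the other agents are otherwise unchanged.
\end{definition}

If all sets in the last item are empty, this is the Sybil attack of~\cite{zheng}, which we call \emph{serial}. If all are nonempty, it is their \emph{parallel} attack. If $\nu_i=\{i\}$, it is an ordinary report.

\begin{definition}
A mechanism is \textbf{$\gamma$-Sybil-proof} if
\[
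\sum_{v\in\nu_i}r_v(a_i,\bt'_{-i})\le\gamma\, r_i(t_i,\bt'_{-i})
\]
for all $i$, $t_i$, $\bt'_{-i}$ and $a_i$. It is \textbf{Sybil-proof} (SP) if this holds with $\gamma=1$. It is \textbf{strongly SP} if, in addition, the inequality with $\gamma=1$ is strict whenever some fake identity is active.
\end{definition}

Thus SP implies IC and parallel Sybil-proofness. Inactive fake identities are invisible to the sponsor. If we disregard them, strong IC and strong SP together say that the truthful report is the unique best response of every active agent.

\section{Dominator Reward Distribution Mechanism}\label{sec:mech}

DRDM first gives each agent a weight proportional to her contribution. It then shares this weight with the agents without whom she would not have been reached.

Fix an active network and an active agent $i$. Let $O_i$ be the set of agents reachable from $s$ by a path that avoids $i$. Let $D_i$ be the set of active agents outside $O_i\cup\{i\}$. We say that $i$ \emph{dominates} the members of $D_i$. They are exactly the agents who would become inactive if $i$ invited nobody. Let $A_i$ be the set of agents who dominate $i$.

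We use the standard fact that domination is the proper ancestor relation of a tree rooted at $s$, the dominator tree~\cite{lt}. In particular, each $A_j$ can be listed as $u_1,\dots,u_k$ with $A_{u_l}=\{u_1,\dots,u_{l-1}\}\subseteq O_{u_l}$. We call this the \emph{top-down} order.

DRDM has three parameters: a virtual capacity $c_s\ge0$ for the sponsor, a bonus rate $\eta\in[0,1/4]$, and a retention rule $h$.

\begin{definition}
A \textbf{retention rule} is a function $h:[0,\infty)\times(0,\infty)\to(0,1)$ such that
\begin{itemize}
\item[(H1)] $h(K,c)$ is nondecreasing in $K$;
\item[(H2)] $h(K,x+y)\le h(K,x)\,h(K+x,y)$ for all $K\ge0$ and $x,y>0$.
\end{itemize}
Its \textbf{pass rate} is $q(K,c)=h(K,c)\,\dfrac{K}{K+c}$.
\end{definition}

Since $h<1$, (H2) makes $h$ strictly decreasing in $c$. For $\beta\in(0,1)$, two examples are
\[
h^{\exp}(K,c)=(1-\beta)^c
\qquad\text{and}\qquad
h^{\mathrm{cap}}(K,c)=\frac{\sigma(K+c)}{\sigma(K)},\quad\text{where }\sigma(K)=1-\beta+\frac{\beta}{1+K}.
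\]
Both satisfy (H2) with equality. The second satisfies (H1) because $-(\ln\sigma)'(K)=\beta/\big((1+K)(1+(1-\beta)K)\big)$ is decreasing. It also satisfies $h^{\mathrm{cap}}\ge1-\beta$.

\begin{algorithm}[ht]
\caption{Dominator Reward Distribution Mechanism}\label{alg}
\KwIn{a report profile $\bt'$, a budget $B$, and parameters $c_s$, $\eta$, $h$}
Build the active network and its dominator tree, and set $Z=c_s+T$\;
For each active $i$, set $K_i=c_s+C'(O_i)$, $h_i=h(K_i,c_i')$, $q_i=q(K_i,c_i')$ and $Q_i=\prod_{u\in A_i}q_u$\;
\textbf{\textit{Contribution phase}}: give each active $j$ the weight $w_j=Bc_j'/Z$\;
\textbf{\textit{Propagation phase}}: send each weight $w_j$ through $A_j$ in top-down order. Each $u\in A_j$ keeps the fraction $1-q_u$ of what reaches her, and $j$ receives the rest. Let $\pi_i$ be the total that $i$ collects\;
\textbf{\textit{Bonus phase}}: for each active $i$, set $b_i=\eta BQ_i(1-h_i)\,c_s\,c_i'\big(c_i'+C'(n_i')\big)/Z^3$\;
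\KwOut{the rewards $r_i=\pi_i+b_i$}
\end{algorithm}

Algorithm~\ref{alg} gives the mechanism. The factor $K/(K+c)$ in the pass rate repays an inviter exactly for the competition she brings in, and the factor $h$ adds her commission. The bonus is paid from the unspent amount $Bc_s/Z$, and its role is to break ties.

Agent $i$ collects the fraction $Q_i$ of her own weight and the fraction $Q_i(1-q_i)$ of each weight in $D_i$. Hence
\begin{equation}\label{eq:pi}
\pi_i=\frac{BQ_i}{Z}\Big(c_i'+(1-q_i)\,C'(D_i)\Big).
\end{equation}
The dominator tree can be built in near-linear time~\cite{lt}. After that, all rewards take a linear number of arithmetic operations and evaluations of $h$.

\subsection{An Example of DRDM}\label{sec:example}

Let the invitations be $s\to1$, $s\to2$, $1\to3$, $2\to3$, $1\to4$ and $4\to5$, and let every agent contribute $1$. Take $B=120$, $c_s=0$ and $h(K,c)=2^{-c}$. Then $Z=5$, and there is no bonus.
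\begin{itemize}
\item \textbf{Step 1:} Only $D_1=\{4,5\}$ and $D_4=\{5\}$ are nonempty. We have $K_1=2$ and $K_4=3$, so $q_1=\frac12\cdot\frac23=\frac13$ and $q_4=\frac12\cdot\frac34=\frac38$.
\item \textbf{Step 2:} Every weight is $24$. Agents $1$, $2$ and $3$ have no dominator and receive their weights in full.
\item \textbf{Step 3:} From $w_4$, agent $1$ keeps $16$ and agent $4$ receives $8$. From $w_5$, agent $1$ keeps $16$, agent $4$ keeps $5$ and agent $5$ receives $3$.
\end{itemize}
The rewards are $(56,24,24,13,3)$, and they add up to $B$.

\section{Properties of DRDM}\label{sec:prop}

We first treat the budget and individual rationality, then misreports, and finally Sybil attacks. Unless a restriction is stated, the results hold for all $c_s\ge0$, all $\eta\in[0,1/4]$ and all retention rules.

It is convenient to write the reward in closed form. For $K\ge c_s$, define
\begin{equation}\label{eq:psi}
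\Psi_K(c,Z,\mu)=\frac{c}{K+c}+\big(1-h(K,c)\big)\left[\frac{K}{K+c}-\frac KZ+\frac{\eta c_s\,c\,(c+\mu)}{Z^3}\right].
\end{equation}
If $Z=K+c+d$, then
\begin{equation}\label{eq:id}
\frac{c+(1-q(K,c))\,d}{Z}=\frac{c}{K+c}+\big(1-h(K,c)\big)\left[\frac{K}{K+c}-\frac KZ\right],
\end{equation}
because both sides equal $1-q(K,c)-(1-h(K,c))K/Z$. Since $Z=K_i+c_i'+C'(D_i)$, equation~\eqref{eq:pi} gives
\begin{equation}\label{eq:r}
r_i=BQ_i\,\Psi_{K_i}\big(c_i',Z,C'(n_i')\big).
\end{equation}

\begin{theorem}\label{th:budget}
The rewards of DRDM satisfy $BT/(c_s+T)\le\sum_i r_i\le B$, with equality on the left if $\eta c_s=0$. Hence DRDM is ABB, and it is BB when $c_s=0$.
\end{theorem}

\begin{proof}
The propagation phase only moves weight, so $\sum_i\pi_i=BT/Z=B-Bc_s/Z$. Since $c_i'+C'(n_i')\le Z$, we have
\begin{equation}\label{eq:bonus}
0\le b_i\le\eta\cdot\frac{c_s}{Z}\cdot\frac{BQ_ic_i'}{Z}.
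\end{equation}
As $Q_i\le1$ and $T\le Z$, the bonuses add up to at most $\eta Bc_s/Z$.
\end{proof}

The lower bound $BT/(c_s+T)$ is exactly the total paid by PRDM with the same $c_s$. The next lemma says that a chain of agents passes on at least as much as one agent holding all of their contributions.

\begin{lemma}\label{lem:chain}
Let $K\ge0$ and $c>0$, and let $z_1,\dots,z_m>0$ have sum at most $c$. If $k_l\ge K+z_1+\dots+z_{l-1}$ for every $l$, then $\prod_{l=1}^m q(k_l,z_l)\ge q(K,c)$.
\end{lemma}

\begin{proof}
The function $K/(K+c)$ satisfies (H1) and (H2), so $q$ does too. As $0\le q\le1$, (H2) shows that $q$ is nonincreasing in its second argument. The case $m=0$ is trivial. Otherwise, (H1) and repeated use of (H2) give
\[
\prod_l q(k_l,z_l)\ge\prod_l q(K+z_1+\dots+z_{l-1},z_l)\ge q(K,z_1+\dots+z_m)\ge q(K,c).\qedhere
\]
\end{proof}

\begin{theorem}\label{th:ir}
DRDM is IR. If $c_s>0$ or $|n_s|\ge2$, then every active agent $i$ has $K_i>0$, $Q_i>0$ and $r_i>0$. If $c_s>0$ and $h=h^{\mathrm{cap}}$, then
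\begin{equation}\label{eq:floor}
r_i\ge(1-\beta)\,\frac{Bc_s\,c_i'}{\big(c_s+C'(A_i)\big)(K_i+c_i')}\ge(1-\beta)\frac{Bc_s\,c_i'}{Z^2}.
\end{equation}
\end{theorem}

\begin{proof}
The bracket in~\eqref{eq:psi} is nonnegative when $Z\ge K+c$, so $r_i\ge BQ_ic_i'/(K_i+c_i')\ge0$. If $|n_s|\ge2$, each $O_u$ contains a child of $s$. So under either condition all $K_u$ and $q_u$ are positive, which gives the second claim.

For the last claim, suppose first that $A_i\ne\emptyset$. Lemma~\ref{lem:chain}, applied to $A_i$ in top-down order, gives
\[
Q_i\ge q\big(c_s,C'(A_i)\big)\ge\frac{(1-\beta)c_s}{c_s+C'(A_i)}.
\]
If $A_i=\emptyset$, then $Q_i=1$ and the final bound still holds.
\end{proof}

When the network is a path, the middle term of~\eqref{eq:floor} is $1-\beta$ times the weight of $i$ in PRDM, which is the amount PRDM guarantees her. We turn to incentives, beginning with the monotonicity of $\Psi$.

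\begin{lemma}\label{lem:mono}
Let $K\ge c_s$, $0<c'\le c$, $0\le\mu'\le\mu$ and $Z'\le Z$. Suppose that $Z'\ge\max\{K+c',\,c'+\mu'\}$ and $Z\ge K+c$. Then
\[
\Psi_K(c,Z,\mu)-\Psi_K(c',Z',\mu')\ge\big(1-h(K,c')\big)\left[\frac K4\Big(\frac1{Z'}-\frac1Z\Big)+\frac{\eta c_s\,c'(\mu-\mu')}{Z^3}\right]\ge0 .
\]
\end{lemma}

\begin{proof}
Put $\phi'=1-h(K,c')$ and $\phi=1-h(K,c)$, so that $\phi'\le\phi$. We raise the three arguments one at a time. For $z\ge Z'\ge c'+\mu'$,
\[
\frac{\partial}{\partial z}\Psi_K(c',z,\mu')=\phi'\left[\frac K{z^2}-\frac{3\eta c_s\,c'(c'+\mu')}{z^4}\right]\ge\phi'\,\frac{K-3\eta c_s}{z^2}\ge\frac{\phi'K}{4z^2}.
\]
Integrating from $Z'$ to $Z$ gives the first term of the bound. Raising $\mu'$ to $\mu$ then gives exactly the second term.

It remains to show that $\Psi_K(c',Z,\mu)\le\Psi_K(c,Z,\mu)$. Let
\[
F(x,\theta)=1-(1-\theta)\frac K{K+x}-\theta\,\frac KZ+\theta\,\frac{\eta c_s\,x(x+\mu)}{Z^3}.
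\]
The two sides are $F(c',\phi')$ and $F(c,\phi)$. For fixed $\theta\in[0,1]$, $F$ is nondecreasing in $x$. At $x=c$ it is nondecreasing in $\theta$, because $K+c\le Z$. Therefore $F(c',\phi')\le F(c,\phi')\le F(c,\phi)$.
\end{proof}

\begin{theorem}\label{th:ic}
DRDM is IC. If $c_s>0$ or $|n_s|\ge2$, every misreport that lowers $T$ strictly lowers the agent's reward. If $c_s>0$ and $\eta>0$, DRDM is strongly IC.
\end{theorem}

\begin{proof}
Fix $\bt'_{-i}$. An inactive agent receives $0$ and cannot affect $T$, so let $i$ be active. Neither a path from $s$ that avoids $i$ nor a simple path from $s$ to $i$ uses an edge leaving $i$. Hence $O_i$ and $A_i$ do not depend on her report. For $u\in A_i$, a path from $s$ that avoids $u$ also avoids $i$, so $O_u$ does not depend on her report either. Thus $K_i$ and $Q_i$ are fixed.

Let $Z$ and $Z'$ be the values of $c_s+T$ under $t_i$ and $t_i'$. Then $Z'\le Z$. By~\eqref{eq:r}, the misreport costs her
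\[
BQ_i\Big[\Psi_{K_i}\big(c_i,Z,C'(n_i)\big)-\Psi_{K_i}\big(c_i',Z',C'(n_i')\big)\Big],
\]
which is nonnegative by Lemma~\ref{lem:mono}. If $c_s>0$ or $|n_s|\ge2$, then $K_i,Q_i>0$, and the loss is positive whenever $Z'<Z$. Finally, if $t_i'\ne t_i$, then $Z'<Z$ or $C'(n_i')<C'(n_i)$. When $\eta c_s>0$, the lemma gives a positive loss in both cases.
\end{proof}

We now consider Sybil attacks. Fix $i$, $\bt'_{-i}$ and an attack $a_i$. Let $G$ be the active network when $i$ is truthful, and let $\hat G$ be the active network under the attack. Quantities without a hat refer to $G$, and quantities with a hat refer to $\hat G$. Let $\nu\subseteq\nu_i$ be the set of identities active in $\hat G$. The first lemma shows that the attack cannot change the surroundings of $i$.

\begin{lemma}\label{lem:struct}
If $i$ is inactive in $G$, then $\nu=\emptyset$. Otherwise $i\in\nu$, and the following hold.
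\begin{enumerate}
\item[(a)] $O_i\subseteq\hat O_v$ for every $v\in\nu$.
\item[(b)] The set of active agents of $\hat G$ is a disjoint union $O_i\cup\nu\cup W$ with $W\subseteq D_i$.
\item[(c)] Every $u\in A_i$ dominates every $v\in\nu$ in $\hat G$, and $\hat q_u=q_u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a path from $s$ in $\hat G$, replace each identity in $\nu_i$ by $i$, and merge consecutive copies of $i$. An edge entering $\nu_i$ comes from an inviter of $i$, and an edge leaving $\nu_i$ ends in $n_i$. So the result is a walk in $G$, which we call the projection of the path. In particular, $\nu\ne\emptyset$ implies that $i$ is active in $G$. Conversely, a simple path from $s$ to $i$ in $G$ is also a path in $\hat G$, so then $i\in\nu$.

The paths from $s$ in $G$ that avoid $i$ are exactly the paths from $s$ in $\hat G$ that avoid $\nu_i$. This proves (a). By projection, an agent outside $\nu_i$ who is active in $\hat G$ is active in $G$. This proves (b).

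Let $u\in A_i$. A path from $s$ in $\hat G$ that avoids $u$ contains no identity in $\nu_i$, since otherwise its projection would reach $i$ while avoiding $u$. So $u$ dominates all of $\nu$. Likewise, a path from $s$ in $G$ that avoids $u$ does not contain $i$. The two networks therefore have the same paths from $s$ avoiding $u$, and $\hat O_u=O_u$. This set contains no identity of $i$, so $\hat K_u=K_u$ and $\hat q_u=q_u$.
\end{proof}

The second lemma bounds the reward of all identities by the reward of a single merged one.

\begin{lemma}\label{lem:merge}
Let $i$ be active. Let $\hat c=\sum_{v\in\nu}c_v'$, and let $\hat\mu$ be the contribution of the set $\bigcup_{v\in\nu}n_v'\setminus\nu_i$ of real agents invited by $\nu$. Then
\[
\sum_{v\in\nu}\hat r_v\le BQ_i\,\Psi_{K_i}(\hat c,\hat Z,\hat\mu).
\]
The inequality is strict if $|\nu|\ge2$ and $\eta c_s>0$.
\end{lemma}

\begin{proof}
All pass rates lie in $[0,1]$, so Lemma~\ref{lem:struct}(c) gives
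\begin{equation}\label{eq:Q}
\hat Q_v\le Q_i\prod_{u\in\hat A_v\cap\nu}\hat q_u\le Q_i\qquad\text{for all }v\in\nu.
\end{equation}

\textbf{Part 1: the propagation phase.} Fix an active agent $j$ of $\hat G$. List the identities in $\hat A_j\cap\nu$ in top-down order as $v_1,\dots,v_m$, and put $P=\prod_l\hat q_{v_l}$. By~\eqref{eq:Q}, the fraction of $\hat w_j$ that these identities keep is
\[
\sum_{l=1}^m\hat Q_{v_l}(1-\hat q_{v_l})\le Q_i\sum_{l=1}^m\hat q_{v_1}\cdots\hat q_{v_{l-1}}(1-\hat q_{v_l})=Q_i(1-P).
\]
There are three cases.
\begin{itemize}
\item If $j\in O_i$, then $m=0$ by Lemma~\ref{lem:struct}(a), and $\nu$ collects nothing from $\hat w_j$.
\item If $j\in\nu$, then $j$ herself receives the fraction $\hat Q_j\le Q_iP$. In total, $\nu$ collects at most the fraction $Q_i$.
\item Suppose $j\in W$. The set $\hat O_{v_l}$ contains $O_i$ and $v_1,\dots,v_{l-1}$, so $\hat K_{v_l}\ge K_i+c'_{v_1}+\dots+c'_{v_{l-1}}$. Lemma~\ref{lem:chain} gives $P\ge q(K_i,\hat c)$. Hence $\nu$ collects at most the fraction $Q_i(1-q(K_i,\hat c))$.
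\end{itemize}
Summing over $j$ yields
\begin{equation}\label{eq:part1}
\sum_{v\in\nu}\hat\pi_v\le\frac{BQ_i}{\hat Z}\Big(\hat c+\big(1-q(K_i,\hat c)\big)C'(W)\Big).
\end{equation}

\textbf{Part 2: the bonus phase.} Let $v\in\nu$. Everyone she invites is either another member of $\nu$ or is counted in $\hat\mu$, so $c_v'+C'(n_v')\le\hat c+\hat\mu$. Also $\hat K_v\ge K_i$ by Lemma~\ref{lem:struct}(a), so
\[
\hat h_v\ge h(K_i,c_v')\ge h(K_i,\hat c).
\]
The last step is strict if $|\nu|\ge2$. Together with~\eqref{eq:Q}, this gives
\begin{equation}\label{eq:part2}
\sum_{v\in\nu}\hat b_v\le BQ_i\big(1-h(K_i,\hat c)\big)\frac{\eta c_s\,\hat c\,(\hat c+\hat\mu)}{\hat Z^3}.
\end{equation}
If $\eta c_s>0$, then $Q_i>0$, so~\eqref{eq:part2} is strict when $|\nu|\ge2$.

By Lemma~\ref{lem:struct}(b), $\hat Z=K_i+\hat c+C'(W)$. Adding~\eqref{eq:part1} and~\eqref{eq:part2} and applying~\eqref{eq:id} completes the proof.
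\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:sp}
DRDM is Sybil-proof on all directed networks and for all capacities. Moreover:
\begin{enumerate}
\item[(a)] If $c_s>0$ and $\eta>0$, it is positive, ABB, strongly IC and strongly SP.
\item[(b)] If $c_s=0$, it is IR and BB. If also $|n_s|\ge2$ before the attack, every attack that lowers $T$ is strictly unprofitable.
\end{enumerate}
\end{theorem}

\begin{proof}
If $i$ is inactive, she receives $0$ with or without an attack, by Lemma~\ref{lem:struct}. Let $i$ be active. Definition~\ref{def:attack} gives $\hat c\le c_i$ and $\hat\mu\le C'(n_i)$. Since $W\subseteq D_i$,
\[
K_i+\hat c\le\hat Z=K_i+\hat c+C'(W)\le K_i+c_i+C'(D_i)=Z.
\]
Also $\hat c+\hat\mu\le\hat Z$, because $\hat c$ and $\hat\mu$ are the contributions of disjoint sets of active agents. Lemmas~\ref{lem:merge} and~\ref{lem:mono} now give
\[
\sum_{v\in\nu_i}r_v(a_i,\bt'_{-i})\le BQ_i\,\Psi_{K_i}(\hat c,\hat Z,\hat\mu)\le BQ_i\,\Psi_{K_i}\big(c_i,Z,C'(n_i)\big)=r_i(t_i,\bt'_{-i}).
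\]
The first inequality is strict if $\eta c_s>0$ and some fake identity is active. The second is strict if $K_i,Q_i>0$ and $\hat Z<Z$. The remaining claims follow from Theorems~\ref{th:budget}, \ref{th:ir} and~\ref{th:ic}.
\end{proof}

\subsection{Example}

We illustrate Theorem~\ref{th:sp} and compare it with the behavior of PRDM.

\begin{example}
In the network of Section~\ref{sec:example}, let agent $4$ have capacity $1$. She earns $13$ when truthful. Consider three deviations.
\begin{enumerate}
\item She does not invite agent $5$. Each weight rises to $30$ and $q_1$ stays at $\frac13$, so she earns $10$.
\item She splits her capacity equally with a fake identity $6$ and forms the chain $4\to6\to5$. Then $q_4q_6=\frac12\cdot\frac{3}{3.5}\cdot\frac{3.5}{4}=\frac38$, so she again earns $13$.
\item She splits her capacity equally with a fake identity $6$ invited by agent $1$, and both identities invite agent $5$. Neither dominates agent $5$, so she earns $8$.
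\end{enumerate}
\end{example}

\begin{example}\label{ex:prdm}
Run PRDM on the path $s\to1\to2$. Agent $2$ has the weight
\[
w=Bc_s\Big(\frac1{c_s+c_1}-\frac1{c_s+c_1+c_2}\Big)
\]
and earns $(1-\beta)w$. Suppose she contributes $\varepsilon$ herself and the rest through a fake child. The two weights still add up to $w$, but only the first is shared with agent $1$. As $\varepsilon\to0$, her total tends to $w$. So PRDM is not $\gamma$-Sybil-proof for any $\gamma<1/(1-\beta)$, even when $c_2$ is small enough for the majority assumption to hold.
\end{example}

\section{Discussion}\label{sec:disc}

Zheng et al.~\cite{zheng} showed that in a model without capacities, a mechanism that is IC and SP can have neither property in its strong form. Theorem~\ref{th:sp}(a) shows that with capacities both strong forms hold at once. We now ask how large the invitation incentive can be, and whether further properties can be added.

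\begin{definition}
Let $\rho:(0,\infty)\to[0,\infty)$. A mechanism \textbf{guarantees the commission} $\rho$ if for every report profile and every active agent $i$,
\[
r_i(\bt')-r_i\big((\emptyset,c_i'),\bt'_{-i}\big)\ge\rho(c_i')\sum_{j\in D_i}r_j(\bt').
\]
\end{definition}

The left side is what $i$ gains from her invitations, net of the competition they create. The sum on the right is what the agents who depend on her earn.

\begin{theorem}\label{th:comm}
Some positive, ABB and SP mechanism guarantees the commission $\rho$ if and only if
\begin{equation}\label{eq:cond}
\sup_{0<c\le x}\frac{\rho(c)}{c}<\infty\qquad\text{for every }x>0.
\end{equation}
If~\eqref{eq:cond} holds, there is a retention rule with which DRDM guarantees $\rho$ for all $c_s\ge0$ and $\eta\in[0,1/4]$.
\end{theorem}

\begin{proof}
\textbf{Sufficiency.} In DRDM, put
\[
\Delta=BQ_i(1-h_i)K_i\Big(\frac1{K_i+c_i'}-\frac1Z\Big).
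\]
If $i$ invites nobody, then $K_i$ and $Q_i$ are unchanged and $Z$ drops to $K_i+c_i'$. By Lemma~\ref{lem:mono}, her invitations gain her at least $\Delta/4$.

In the propagation phase, the members of $D_i$ collect exactly the part of their own weights that passes $i$. Hence
\begin{equation}\label{eq:dep}
\sum_{j\in D_i}\pi_j=\frac{BQ_iq_i\,C'(D_i)}{Z}=\frac{h_i}{1-h_i}\,\Delta .
\end{equation}
By~\eqref{eq:pi} and~\eqref{eq:bonus}, $r_j\le\frac54\pi_j$. So her gain is at least $\frac15(1/h_i-1)\sum_{j\in D_i}r_j$.

Let $\lambda(c)=1+\sup_{0<z\le c}\rho(z)/z$ and $h(K,c)=e^{-5c\lambda(c)}$. Condition (H1) is trivial, and (H2) holds because $\lambda$ is nondecreasing. Finally, $\frac15(1/h_i-1)\ge c_i'\lambda(c_i')\ge\rho(c_i')$. With $c_s>0$, this mechanism is positive, ABB and SP.

\textbf{Necessity.} Fix $x>0$ and two names $u_1$ and $j$. Let $H(y)$ be the path $s\to u_1\to j$ with contributions $x$ and $y$. Let $r^*>0$ be the reward of $j$ in $H(1)$. Take $c\in(0,x]$ and $y\ge1$, and put $m=\lfloor x/c\rfloor\ge x/(2c)$. Choose new names $u_2,\dots,u_m$, and set $u_{m+1}=j$.

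For $1\le k\le m+1$, let $P_k$ be the path $s\to u_1\to\dots\to u_k$ in which $u_k$ contributes $(m+1-k)c+y$ and every other agent contributes $c$. Let $\ell_k$ be the reward of $u_k$ in $P_k$. For $k\le m$, the last agent of $P_k$ can produce $P_{k+1}$ with one fake child. In $P_{k+1}$, the commission and IR give $u_k$ at least $\rho(c)\ell_{k+1}$. Hence SP implies $\ell_k\ge(1+\rho(c))\ell_{k+1}$, and so
\[
\ell_{m+1}\le B\,(1+\rho(c))^{-m}.
\]

Let $S(y)$ be the total paid in $P_{m+1}$. Since $mc\le x$, agent $u_1$ can turn $H(y)$ into $P_{m+1}$ by a serial attack. By SP she therefore earns at least $S(y)-\ell_{m+1}$ in $H(y)$. By IC, agent $j$ earns at least $r^*$ in $H(y)$. The two rewards add up to at most $B$, so
\[
r^*\le B-S(y)+B\,(1+\rho(c))^{-m}.
\]
As $y\to\infty$, ABB gives $S(y)\to B$. Thus $m\rho(c)\le(1+\rho(c))^m\le B/r^*$, and $\rho(c)/c\le2B/(xr^*)$. This bound does not depend on $c$.
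\end{proof}

In particular, no constant positive commission is possible in this class. The commission must vanish with the inviter's own contribution, although it can be large for everyone who does a unit of work. Indeed, when $\eta c_s=0$, the gain of $i$ is exactly $\Delta$ by~\eqref{eq:r}. By~\eqref{eq:dep}, the rule $h^{\exp}$ then guarantees $\rho(c)=(1-\beta)^{-c}-1$. For $c\ge1$ this is at least $\beta/(1-\beta)$, the ratio that PRDM offers for inviting a single new leaf.

Next we examine the restrictions in Theorem~\ref{th:sp}(b). The condition $|n_s|\ge2$ is needed, as already observed in~\cite{shi}: under BB, an only child of the sponsor obtains the whole budget by inviting nobody. Strictness also cannot extend to all invitations.

\begin{proposition}\label{pr:bb}
Suppose that a mechanism is IR and SP, and that its total payment depends only on $T$. Then it is not strongly IC, even on networks with $|n_s|\ge2$. In particular, this applies to every IR, SP and BB mechanism.
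\end{proposition}

\begin{proof}
Suppose it is strongly IC on those networks, and let $S$ be its total payment when $T=1$. For $k\in\{2,3\}$ and $x\in(0,1)$, let the sponsor invite agents $1$ and $k$, who contribute $x$ and $1-x$. Let $f_k(x)$ be the reward of agent $1$ when there is no other invitation, and let $f_k^+(x)$ be her reward when she invites $k$. Strong IC gives $f_k^+(x)>f_k(x)$.

Let $0<x<z<1$ and $\{k,l\}=\{2,3\}$. Consider the network in which the sponsor invites $1$, $k$ and $l$, these agents contribute $x$, $z-x$ and $1-z$, and agent $1$ invites $k$. Its rewards satisfy $r_1+r_k+r_l=S$. This network arises from two different attacks.
\begin{itemize}
\item Agent $1$ has capacity $z$ and creates $k$. Hence $r_1\le r_1+r_k\le f_l(z)$.
\item Agent $k$ has capacity $1-x$, is invited by $s$ and $1$, and creates $l$, invited by $s$. Hence $r_k+r_l\le S-f_k^+(x)$, that is, $r_1\ge f_k^+(x)$.
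\end{itemize}
So $f_k^+(x)\le f_l(z)$. With $f=f_2+f_3$ and $f^+=f_2^++f_3^+$, we obtain $f(x)<f^+(x)\le f(z)$ whenever $x<z$. The open intervals $(f(x),f^+(x))$ for $x\in(0,1)$ are then nonempty and pairwise disjoint. There are uncountably many of them, which is impossible.
\end{proof}

This also explains the bonus phase: without it, the total payment of DRDM depends only on $T$.

Finally, Zheng et al.~\cite{zheng} asked about the trade-off with collusion. Call a mechanism \emph{pair-proof} if, starting from truthful reports, no two agents can raise the sum of their rewards by misreporting together. The two agents neither create identities nor exchange capacity.

\begin{proposition}\label{pr:coll}
No positive ABB mechanism is pair-proof.
\end{proposition}

\begin{proof}
Suppose there is one. Consider the tree with edges $s\to1$, $1\to2$ and $1\to3$, with $c_1=1$ and $c_2=c_3=y$, and let $y\to\infty$. Agents $1$ and $2$ can exclude agent $3$. They then share the whole payment on the path $s\to1\to2$, which tends to $B$ by ABB. So their truthful rewards satisfy $r_1+r_2\to B$, and hence $r_3\to0$. The same argument gives $r_2\to0$. However, agents $2$ and $3$ can each contribute $1$ and earn a positive amount that does not depend on $y$. For large $y$ this is a profitable joint misreport.
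\end{proof}

\section{Conclusion}\label{sec:conc}

When fake identities share their creator's capacity, a fixed budget can reward invitations without rewarding any Sybil attack. DRDM does so on all directed networks. Depending on its parameters, it either makes truthful reporting the unique best response or spends the budget exactly, and no IR mechanism does both.

Two questions remain. First, DRDM pays commission only on dominated agents, so an invitation to someone who is reachable anyway earns just the bonus, which can be small. It would be useful to know the largest reward that such invitations can receive. Second, Proposition~\ref{pr:coll} rules out exact resistance to collusion for positive ABB mechanisms, and the best approximate resistance compatible with exact Sybil-proofness is open.

\end{document}
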